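# A SHORT PROOF OF A CORRECTED BOUND ON THE MUTUAL INFORMATION IN PARTIALLY OBSERVED BAYESIAN NETWORKS

Claude

*Autonomous unpublished manuscript*

Moritz, Reichardt and Ay state a formula for the maximum of $I_c=\sum_j H(Y_j)/c-H(Y_1,\dots,Y_k)$ over binary Bayesian networks with a given graph and observed variables $Y_1,\dots,Y_k$. We show that the formula is false for every positive integer $c$, so their theorem cannot be proved as stated. We replace it by an upper bound that holds for all directed acyclic graphs and follows from the chain rule in a few lines. The bound yields their theorem under two explicit hypotheses: one is used tacitly in their proof, and the other is necessary. For binary variables the bound is tight on certain classes of graphs. For alphabets of suitable size it is tight on every graph.

*Keywords:* Bayesian networks, entropy inequalities, common ancestors, fractional covering

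*Classification:* 94A17, 62H22

## 1. INTRODUCTION

The graph of a causal model limits how strongly its observed variables can depend on each other. Ay [1] and Steudel and Ay [10] turned this observation into quantitative common cause principles. Moritz, Reichardt and Ay [7] then asked for the largest value that the dependence measure $I_c$ can take on a fixed graph. Their main result [7, Theorem 4.3] asserts that for binary variables

$$\sup I_c=\Big(\frac ac-r\Big)\log 2, \tag{1}$$

and that a deterministic network attains the supremum. The numbers $a$ and $r$ are computed from an ordering of the roots of the graph.

**Equation (1) is false in general.** It fails on a graph with seven nodes, and on a larger graph it fails for every ordering of the roots. A proof at the stated strength is therefore impossible. We prove the following instead.

- On every graph, $I_c$ is bounded by the value of a linear program (Theorem 4.4).
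- Both assertions of [7, Theorem 4.3] hold if the roots are ordered greedily and each of the first $r$ roots has at least $c$ observed descendants that it shares with no other root (Corollary 4.5, which allows somewhat more general orderings). The condition on descendants is the one that the induction in [7] uses without stating it.
- The new bound is the exact maximum on every graph if the alphabet has suitable size. For binary variables it is exact if the incidence matrix of observed nodes and roots is balanced (Corollary 4.6).

The argument in [7] removes one root at a time, splits the nodes into three classes, and applies d-separation and an auxiliary inequality. Ours needs none of these steps. It divides the joint entropy of the observations among the roots and bounds the entropy of each observation by the shares of its own roots. We know of no earlier correction or alternative proof of [7, Theorem 4.3].

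Section 2 fixes notation, and Section 3 reviews the earlier work on which we draw. Section 4 contains the counterexamples and the corrected theorem. Section 5 returns to the testing of causal hypotheses.

## 2. NETWORKS AND THEIR OBSERVED PARTS

**Graphs.** Let $G$ be a directed acyclic graph on $V=\{1,\dots,n\}$. We number the nodes so that parents precede their children and the roots are $1,\dots,s$. We write $\mathrm{pa}(v)$ for the parents of $v$, $\mathrm{an}(v)$ for its ancestors including $v$ itself, and $R(v)$ for the nonempty set of roots in $\mathrm{an}(v)$.

**Random variables.** Each node $v$ carries a variable $X_v$ with values in $\{0,1\}^m$. The binary case is $m=1$. Logarithms have base 2, so $H(X_v)\le m$ and the factor $\log 2$ in (1) equals 1. We abbreviate $X_U=(X_u)_{u\in U}$ and $X_{<v}=(X_1,\dots,X_{v-1})$. Conditional mutual information is written $I(A;B\mid C)=H(B\mid C)-H(B\mid A,C)$.

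**Bayesian networks.** A *network on $G$* is a distribution of the form $p(x_V)=\prod_v p(x_v\mid x_{\mathrm{pa}(v)})$. It is *deterministic* if every non-root variable is a function of its parents. The factorization gives $p(x_v\mid x_{<v})=p(x_v\mid x_{\mathrm{pa}(v)})$, and hence

$$H(X_v\mid X_U)=H(X_v\mid X_{<v})\qquad\text{if }\ \mathrm{pa}(v)\subseteq U\subseteq\{1,\dots,v-1\}. \tag{2}$$

**Observations.** Fix a set $O\subseteq V$ of $k$ observed nodes and a positive integer $c$. With $Y=X_O=(Y_1,\dots,Y_k)$, put

$$I_c=\frac1c\sum_{i\in O}H(X_i)-H(Y).$$

Let $S_m$ be the supremum of $I_c$ over all networks on $G$ with alphabet $\{0,1\}^m$. The observed descendants of a root $j$ form the set $A_j=\{i\in O: j\in R(i)\}$. We call $i\in O$ *private* to $j$ if $R(i)=\{j\}$.

## 3. EARLIER BOUNDS FROM COMMON ANCESTORS

**The extended common cause principle.** Steudel and Ay [10] proved that $I_c\le0$ if no node has more than $c$ observed descendants. They obtain this by decomposing the information that ancestral sets carry about a reference variable.

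**The formula of Moritz, Reichardt and Ay.** Put $\delta_j=|A_j\setminus(A_1\cup\dots\cup A_{j-1})|$. Definition 4.1 of [7] asks for an ordering of the roots with $\delta_1\ge\dots\ge\delta_s$, which we call *admissible*, and sets

$$r=|\{j:\delta_j\ge c\}|,\qquad a=|A_1\cup\dots\cup A_r|.$$

A *greedy* ordering, in which each successive root makes $\delta_j$ as large as possible, is always admissible. In our notation, (1) reads $S_1=a/c-r$.

**Sources of the method.** Our upper bound adapts the chain rule proof of Shearer's inequality due to Llewellyn and Radhakrishnan (see [9, Section 3]). The use of information increments along a topological order comes from [10]. Closely related inequalities for independent variables appear in Finner [3] and Gavinsky et al. [5], and fractional forms of Shearer's inequality in Madiman and Tetali [6]. Renou et al. [8, Appendix F] use biased independent bits to show that Finner's inequality is tight in networks, and Example 4.2 uses the same device. The function $F$ below is the usual linear relaxation of a covering problem. We claim none of these techniques as new, and our proofs assume none of these inequalities.

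## 4. A CORRECTED BOUND ON THE MUTUAL INFORMATION $I_c$

We begin with two binary networks that violate (1).

**Example 4.1.** Let $c=1$. Take three unobserved roots $X_1,X_2,X_3$ whose sets of children are $\{Y_2,Y_3\}$, $\{Y_1,Y_2\}$ and $\{Y_3,Y_4\}$, respectively. This ordering is greedy, with $(\delta_1,\delta_2,\delta_3)=(2,1,1)$. Thus $r=3$ and $a=4$, and (1) predicts $S_1=1$. But independent fair roots with $Y_1=Y_2=X_2$ and $Y_3=Y_4=X_3$ give $I_1=4-2=2$.

Here another admissible ordering gives the right value. In the next example no ordering does.

**Example 4.2.** Let $c$ be any positive integer. Take ten unobserved roots, and give each of the 45 pairs of roots $c$ observed children whose parents are exactly that pair. Every ordering has $\delta_j=c(10-j)$. Thus $r=9$ and $a=45c$, and (1) predicts $S_1=36$.

Let the roots be independent with $P(X_j=1)=1/\sqrt2$, so that $H(X_j)=0.8724\ldots$. Let each observed variable be the product of its two parents. Then each observed variable is a fair bit, and $Y$ is a function of the roots. Therefore

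$$I_c=45-H(Y)\ \ge\ 45-10\,H(X_1)\ >\ 36.27.$$

The error in [7] lies in the last display of the proof of Theorem 4.3. There Lemma 4.2 of that paper is applied to the observed nodes private to the first root. The lemma requires at least $c$ such nodes, and in both examples there are none.

We now turn to an arbitrary graph.

**Definition 4.3.** For $t\in[0,\infty)^s$ let

$$F(t)=\frac1c\sum_{i\in O}\min\Big\{1,\sum_{j\in R(i)}t_j\Big\}-\sum_{j=1}^s t_j,\qquad F^*=\max_{t\in[0,1]^s}F(t).$$

Replacing $t_j$ by $\min\{1,t_j\}$ cannot decrease $F$, so $F(t)\le F^*$ for all $t\ge0$.

**Theorem 4.4.** Let $G$, $O$, $c$ and $m$ be arbitrary.

(i) Every network on $G$ satisfies $I_c\le mF^*$.

(ii) For each $t\in\{0,\frac1m,\frac2m,\dots,1\}^s$, some deterministic network on $G$ satisfies $I_c\ge mF(t)$.

*Proof.* We start with the construction for (ii), which for $m=1$ is the copying construction of [7]. Take independent fair bits, assign $mt_j$ of them to each root $j$, and order all the bits linearly. Let $X_v$ list the first $m$ bits assigned to roots in $R(v)$, padded with zeros if there are fewer than $m$.

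A bit listed at a non-root $v$ belongs to a root in $R(u)$ for some parent $u$. Since $R(u)\subseteq R(v)$, it is also listed at $u$. Hence we have a deterministic network on $G$. It satisfies $H(X_i)=m\min\{1,\sum_{j\in R(i)}t_j\}$ and $H(Y)\le m\sum_jt_j$, which proves (ii).

For (i), put $d_v=I(Y;X_v\mid X_{<v})\ge0$. By the chain rule, $\sum_vd_v=I(Y;X_V)=H(Y)$. For $i\in O$, the variable $X_i$ is a component of both $Y$ and $X_{\mathrm{an}(i)}$. Writing $U_v=\mathrm{an}(i)\cap\{1,\dots,v-1\}$, we obtain

$$H(X_i)\le I(Y;X_{\mathrm{an}(i)})=\sum_{v\in\mathrm{an}(i)}\big[H(X_v\mid X_{U_v})-H(X_v\mid Y,X_{U_v})\big]\le\sum_{v\in\mathrm{an}(i)}d_v. \tag{3}$$

The last step replaces $X_{U_v}$ by $X_{<v}$. This leaves the first entropy unchanged by (2), as $\mathrm{pa}(v)\subseteq U_v$, and it cannot increase the second.

Now give each amount $d_v$ to one root in $R(v)$, and let $mt_j$ be the total that root $j$ receives. Then $H(Y)=m\sum_jt_j$. Every term on the right of (3) goes to a root in $R(i)$. Together with $H(X_i)\le m$, this gives $H(X_i)\le m\min\{1,\sum_{j\in R(i)}t_j\}$. Thus $I_c\le mF(t)\le mF^*$. □

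The corrected form of [7, Theorem 4.3] now follows by counting.

**Corollary 4.5.** Fix an admissible ordering and put $E=A_1\cup\dots\cup A_r$. Then $S_1\ge a/c-r$. Equality holds, and a deterministic binary network attains it, provided that

(a) each root $j\le r$ has at least $c$ private nodes, and

(b) $|A_j\setminus E|\le c$ for each root $j>r$.

Condition (b) holds for every greedy ordering, and it is necessary for equality.

*Proof.* At the indicator vector of $\{1,\dots,r\}$, the function $F$ equals $a/c-r$. Theorem 4.4 (ii) therefore gives a deterministic binary network with $I_c\ge a/c-r$.

Assume (a) and (b). Let $W$ consist of $O\setminus E$ and $c$ private nodes of each root $j\le r$. Then $|O\setminus W|=a-rc$, and $|W\cap A_j|\le c$ for every root $j$. In the definition of $F$, bound the minimum by its first entry for $i\notin W$ and by its second entry for $i\in W$. This yields

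$$F(t)\le\frac{a-rc}{c}+\sum_{j=1}^s\Big(\frac{|W\cap A_j|}{c}-1\Big)t_j\le\frac ac-r,$$

and Theorem 4.4 (i) gives equality.

In a greedy ordering, $|A_j\setminus E|\le\delta_{r+1}<c$ for all $j>r$. If (b) fails for some $j$, then $F$ exceeds $a/c-r$ at the indicator vector of $\{1,\dots,r,j\}$, and hence so does $S_1$. □

Condition (a) is what the first $r$ steps of the induction in [7] require. Both conditions hold if the sets $A_j$ are pairwise disjoint, and in particular if there is only one root. They also hold if $c=1$ and all roots are observed.

Theorem 4.4 also gives exact values in cases where (1) fails. A 0–1 matrix is *balanced* if it has no square submatrix of odd order with exactly two ones in each row and each column. For part (ii) below, and nowhere else, we use a classical theorem [2, 4]: if $M$ is balanced, then all vertices of the polyhedron $\{x\ge0: Mx\ge\mathbf 1\}$ are integral.

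**Corollary 4.6.**

(i) For every $G$, $O$ and $c$ there is a positive integer $m_0$ such that $S_m=mF^*$ whenever $m_0$ divides $m$.

(ii) Let $B$ be the $k\times s$ matrix with $B_{ij}=1$ if $i\in A_j$ and $B_{ij}=0$ otherwise. If $B$ is balanced, then

$$S_1=F^*=\max_{T\subseteq\{1,\dots,s\}}\Big(\frac1c\Big|\bigcup_{j\in T}A_j\Big|-|T|\Big).$$

In both cases a deterministic network attains the supremum.

*Proof.* Since $1-\min\{1,x\}=\max\{0,1-x\}$, we have

$$\frac kc-F^*=\min\Big\{\sum_jt_j+\frac1c\sum_iz_i\ :\ t\ge0,\ z\ge0,\ Bt+z\ge\mathbf 1\Big\}. \tag{4}$$

This linear program has an optimal vertex $(t,z)$, which is rational. Truncating the entries of $t$ at 1 gives a rational maximizer of $F$ in $[0,1]^s$. Let $m_0$ be a common denominator of its entries. The two parts of Theorem 4.4 then prove (i).

If $B$ is balanced, so is the matrix obtained by appending the $k\times k$ identity, because each new column contains a single one. The vertex is then integral. Hence $F$ has a maximizer in $\{0,1\}^s$ and we may take $m_0=1$, which proves (ii). □

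The matrix of Example 4.1 is balanced, since only two of its rows contain two ones. Part (ii) gives $S_1=2$ there.

Part (i) and Theorem 4.4 show that $S_m=m(a/c-r)$ holds for all $m$ if and only if $F^*=a/c-r$. The upper bound argument in [7] uses the alphabet only through the inequality $H(X_v)\le\log2$. Any correct argument of that kind would apply to all $m$, so Theorem 4.4 covers every case of (1) that such an argument could establish.

## 5. TESTING CAUSAL HYPOTHESES

The test proposed in [7] rejects a graph when binary data have $I_c>a/c-r$. By Examples 4.1 and 4.2, it can reject the graph that generated the data. Theorem 4.4 gives a valid test: reject when $I_c>F^*$, with $F^*$ computed from (4). The two thresholds agree under the hypotheses of Corollary 4.5.

The new test includes the extended common cause principle. Indeed, if $|A_j|\le c$ for all $j$, then $F(t)\le\sum_j(|A_j|/c-1)t_j\le0$.

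It can also separate graphs that this principle cannot. Suppose that one hypothesis has two hidden roots with children $\{Y_1,Y_2\}$ and $\{Y_3,Y_4\}$, and another has three hidden roots with children $\{Y_1,Y_2\}$, $\{Y_1,Y_3\}$ and $\{Y_1,Y_4\}$. In both, the largest number of observed descendants of a node is two. For $c=1$, Corollary 4.5 gives $S_1=2$ and $S_1=1$, respectively. A value $1<I_1\le2$ therefore violates only the second bound.

## 6. CONCLUSION

The quantity $a/c-r$ is always a lower bound for the maximum of $I_c$ over binary networks, but it is not always an upper bound. Dividing $H(Y)$ among the roots gives the upper bound $F^*$ on every graph, and it recovers the theorem of [7] under the hypotheses of Corollary 4.5. For binary variables on an arbitrary graph we have shown that

$$\max_{t\in\{0,1\}^s}F(t)\ \le\ S_1\ \le\ \max_{t\in[0,1]^s}F(t).$$

In this generality we do not determine $S_1$, nor whether a deterministic network attains it.

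## REFERENCES

[1] N. Ay: A refinement of the common cause principle. Discrete Appl. Math. *157* (2009), 2439–2457.

[2] C. Berge: Balanced matrices. Math. Programming *2* (1972), 19–31.

[3] H. Finner: A generalization of Hölder's inequality and some probability inequalities. Ann. Probab. *20* (1992), 1893–1901.

[4] D. R. Fulkerson, A. J. Hoffman, and R. Oppenheim: On balanced matrices. Math. Programming Study *1* (1974), 120–132.

[5] D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan: A tail bound for read-$k$ families of functions. arXiv:1205.1478 (2012).

[6] M. Madiman and P. Tetali: Information inequalities for joint distributions, with interpretations and applications. arXiv:0901.0044 (2009).

[7] P. Moritz, J. Reichardt, and N. Ay: Discriminating between causal structures in Bayesian networks given partial observations. Kybernetika *50* (2014), 284–295.

[8] M.-O. Renou, Y. Wang, S. Boreiri, S. Beigi, N. Gisin, and N. Brunner: Limits on correlations in networks for quantum and no-signaling resources. arXiv:1901.08287 (2019).

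[9] W. Samotij: Entropy methods in combinatorics. arXiv:2607.24414 (2026).

[10] B. Steudel and N. Ay: Information-theoretic inference of common ancestors. Entropy *17* (2015), 2304–2327; arXiv:1010.5720.
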